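# Constraint Coupled Distributed Optimization over One-Way Links: Same Rate, Exponential Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Relaxation and Successive Distributed Decomposition (RSDD) algorithm on weight-balanced directed networks. On an undirected graph RSDD is a subgradient method in disguise, and its guarantees follow from that fact. With one-way links the subgradients get rotated, and the usual Lyapunov argument fails. We prove that the rate nevertheless survives. For convex, possibly nonsmooth problems, the cost error and the constraint violation of the last iterate are $O(1/\sqrt t)$, with no averaging and no logarithmic factor. The constant, however, changes drastically. On every digraph with a nonsymmetric Laplacian there is a polyhedral problem with $S$ coupling constraints on which a constant step-size $\gamma$ leaves an error of order $\gamma\exp(cS)$ forever. On undirected graphs the best-iterate error floor does not depend on $S$. The upper bound rests on a geometric inequality for curves in finite dimension, and it holds for the subgradient method with any nonsymmetric positive definite preconditioner.

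## I. Introduction

In constraint-coupled optimization, agents with private costs and constraints share $S$ resources. Methods based on dual decomposition [3], [4] recover a primal solution through running averages. The RSDD algorithm of Notarnicola and Notarstefano [1] avoids them. Each agent solves a relaxed local problem for its current share of the resources, and then moves this share according to the difference between its multiplier and those of its neighbors.

Two duality steps in [1] identify this update with a subgradient method, so the primal iterates inherit the behavior of that method. The second step uses the symmetry of the communication graph. So does the extension to random graphs in [2]. Yet the update itself, written in terms of the shares, makes sense on any weight-balanced digraph. We ask how much of the inherited behavior remains there.

The corresponding dynamics is known in two settings. Xiao and Boyd [5] allow nonsymmetric weights for smooth, strongly convex costs. Cherukuri and Cortés [6] treat nonsmooth costs on balanced digraphs in continuous time. In both cases the cost decreases along trajectories, which is false for the nonsmooth discrete-time iteration. Approximation by differential inclusions [7] can give asymptotic convergence, but no rate. Skew-symmetric perturbations of gradient descent are studied in [8] for strongly convex costs. There are also different algorithms designed for coupled constraints on digraphs, e.g., [9].

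Since RSDD does not average, the relevant quantity is the error of the last iterate. For the ordinary subgradient method with standard step-sizes, this error carries an extra logarithm in high dimension [10], [11]. Koren and Segal [12] asked what happens in fixed dimension $d$. Beretta, Cesari, Colomboni and Paudice [13] recently showed that, for a constant step-size, the logarithm can be replaced by a factor of order $d$. This is the closest result to ours. It concerns the symmetric iteration, for which a bound on the best iterate is classical. With a nonsymmetric matrix we are not aware of any rate, even for the best iterate.

Our contributions are the following.

1. On every strongly connected balanced digraph, the last iterate of RSDD satisfies the classical subgradient bound, up to a constant that depends only on the graph and on $S$. This gives primal recovery at rate $O(1/\sqrt t)$.
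2. The constant must grow exponentially with $S$ as soon as the Laplacian is nonsymmetric. Our upper bound on it is the exponential of a polynomial in $S$.

Some ingredients have precedents. Counting separated directions is a standard device for self-contracted curves [14]. Our count adapts the halving estimate for basic sequences in [15]. Splitting an area over dyadic scales goes back to Young [16], and intervals with a common endpoint are used in last-iterate proofs such as [17]. Periodic counterexamples built from rotations appear in [18] for the heavy-ball method.

Section II states the set-up and the results. Section III proves the geometric inequality, and Section IV derives the rate from it. Section V constructs the exponential example.

## II. Distributed Set-up and Optimization Algorithm

### A. Constraint-Coupled Set-up

We consider $N\ge2$ agents and the problem

$$
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad x_i\in X_i,\qquad \sum_{i=1}^N g_i(x_i)\preceq 0, \tag{1}
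$$

where $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^S$.

**Assumption II.1.** Each $X_i$ is nonempty, compact and convex. Each $f_i$ and each component of $g_i$ is convex. Slater's condition holds, and $M>\|\mu^\star\|_1$ for some dual optimal solution $\mu^\star$ of (1). □

We write $f^\star$ for the optimal cost. Agent $i$ receives messages from agent $j\neq i$ when the weight $w_{ij}\ge0$ is positive.

**Assumption II.2.** The digraph is strongly connected, and $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. □

The Laplacian $L$ is defined by $(L\mu)_i=\sum_jw_{ij}(\mu_i-\mu_j)$. It satisfies $L\mathbf 1=0$ and $\mathbf 1^\top L=0$. Its symmetric part $\bar L$ is the Laplacian of a connected undirected graph.

### B. RSDD over Directed Graphs

We use the allocation form of RSDD, as in [2]. The initial allocations belong to $\mathcal Y=\{(y_1,\dots,y_N)\in(\mathbb R^S)^N:\sum_iy_i=0\}$.

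> **Distributed Algorithm (agent $i$, iteration $t$)**
>
> **Compute** a solution $(x_i^t,\rho_i^t)$, and a multiplier $\mu_i^t$ of the last constraint, for
> $$\min_{x_i\in X_i,\ \rho_i\ge0}\ f_i(x_i)+M\rho_i\quad\text{subj. to}\quad g_i(x_i)\preceq y_i^t+\rho_i\mathbf 1. \tag{2}$$
> **Gather** $\mu_j^t$ from the in-neighbors and **update**
> $$y_i^{t+1}=y_i^t+\gamma^t\sum_jw_{ij}(\mu_i^t-\mu_j^t). \tag{3}$$

The algorithm of [1] is the case of an undirected graph with weights $2$, after setting $y_i=\sum_j(\lambda_{ji}-\lambda_{ij})$. By Assumption II.2, $y^t\in\mathcal Y$ for all $t$.

Let $p_i(y_i)$ be the optimal cost of (2) for the allocation $y_i$, and let $p(y)=\sum_ip_i(y_i)$. The error at iteration $t$ is

$$
\Delta^t=\sum_{i=1}^N\big(f_i(x_i^t)+M\rho_i^t\big)-f^\star=p(y^t)-f^\star .
$$

Let $D(E)$ be the largest Euclidean distance from a point of $\{y\in\mathcal Y:p(y)\le f^\star+E\}$ to the set of minimizers of $p$ on $\mathcal Y$. It is finite by Lemma III.1 below.

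**Theorem II.3.** Let Assumptions II.1 and II.2 hold. There is a constant $C$, depending only on $L$ and $S$, with the following property. For $t_0<T$ and any positive step-sizes, set $\bar\gamma=\max_{t_0\le t<T}\gamma^t$ and $\tau=\sum_{t_0\le t<T}\gamma^t$. Then

$$
\Delta^T\le\Delta^{t_0}+CM^2\bar\gamma,\qquad\qquad
\Delta^T\le C\left(M^2\bar\gamma+\frac{D(\Delta^{t_0})^2}{\tau}\right). \tag{4}
$$

For fixed $L$, $\log C$ is bounded by a polynomial in $S$.

**Corollary II.4.** Under the same assumptions:

1. If $\gamma^t\to0$ and $\sum_t\gamma^t=\infty$, every limit point of $(x_1^t,\dots,x_N^t)$ is an optimal solution of (1).
2. If $\gamma^t=\gamma/\sqrt{t+1}$, then $|\sum_if_i(x_i^t)-f^\star|$ and the violation of the coupling constraints are $O(1/\sqrt t)$.
3. If $\gamma^t\equiv\gamma$, then $\limsup_t\Delta^t\le CM^2\gamma$.

Both are proved in Section IV-B. The next result, proved in Section V, shows that $C$ cannot be subexponential in $S$.

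**Theorem II.5.** Let Assumption II.2 hold and let $L\ne L^\top$. There is $c>0$, depending only on $L$, such that the following holds for all large $S$, all $M>0$ and all sufficiently small $\gamma>0$. There are an initial allocation and a problem satisfying Assumption II.1, with polyhedral costs, $X_i=[-1,1]^S$ and $g_i(x_i)=x_i$, on which RSDD with $\gamma^t\equiv\gamma$ gives

$$
\rho_i^t=0,\qquad \sum_if_i(x_i^t)-f^\star\ \ge\ \exp(cS)\,M^2\gamma\qquad\text{for all } t\ge0 .
$$

All the multipliers $\mu_i^t$ along this run are unique.

## III. Algorithm Analysis: Rotated Subgradients and Areas

### A. From RSDD to a Curve

We first collect the basic properties of $p$.

**Lemma III.1.** Each $p_i$ is convex and $M$-Lipschitz, and $-\mu_i^t\in\partial p_i(y_i^t)$. On $\mathcal Y$, the function $p$ has minimum $f^\star$ and compact sublevel sets. Moreover, with $\rho^t=\sum_i\rho_i^t$,

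$$
\sum_ig_i(x_i^t)\preceq\rho^t\mathbf 1,\qquad
\rho^t\le\frac{\Delta^t}{M-\|\mu^\star\|_1},\qquad
-\|\mu^\star\|_1\rho^t\le\sum_if_i(x_i^t)-f^\star\le\Delta^t. \tag{5}
$$

*Proof.* A perturbation of $y_i$ can be absorbed by increasing $\rho_i$ by its sup norm, so $p_i$ is $M$-Lipschitz. Convexity, existence of multipliers and the subgradient relation are the standard sensitivity properties of the convex program (2).

Take $y\in\mathcal Y$ and local solutions $(x_i,\rho_i)$, and set $\rho=\sum_i\rho_i$. Summing the local constraints gives $\sum_ig_i(x_i)\preceq\rho\mathbf 1$. By strong duality,

$$
f^\star\le\sum_if_i(x_i)+\mu^{\star\top}\sum_ig_i(x_i)\le\sum_if_i(x_i)+\|\mu^\star\|_1\rho .
$$

This proves (5) and $p\ge f^\star$. Equality holds at $y_i=g_i(x_i^\star)-\frac1N\sum_jg_j(x_j^\star)$, where $x^\star$ solves (1).

On a sublevel set $\rho$ is bounded, so each $y_i\succeq g_i(x_i)-\rho_i\mathbf 1$ is bounded below. Since $\sum_iy_i=0$, each $y_i$ is also bounded above. ∎

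We regard $L$ and $\bar L$ as operators on $\mathcal Y$, which has dimension $d=S(N-1)$. There $\bar L$ is positive definite. Let $\Pi$ be the orthogonal projection onto $\mathcal Y$, and set

$$
z=\bar L^{-1/2}y,\qquad \varphi(z)=p(\bar L^{1/2}z),\qquad v^t=-\bar L^{1/2}\Pi\mu^t,\qquad A=\bar L^{-1/2}L\bar L^{-1/2}.
$$

Then (3) becomes

$$
z^{t+1}=z^t-\gamma^tAv^t,\qquad v^t\in\partial\varphi(z^t),
$$

and $\varphi$ is $G$-Lipschitz with $G^2=NM^2\|\bar L\|$. The symmetric part of $A$ is the identity. Hence

$$
\langle u,Au\rangle=|u|^2,\qquad |u|\le|Au|\le\kappa|u|, \tag{6}
$$

where $\kappa=\|A\|$ depends only on $L$.

We interpolate the iterates from $t_0$ to $T$ linearly, giving step $t$ the duration $\gamma^t$ and setting $v(s)=v^t$ during that step. This produces a curve on $[0,\tau]$ with

$$
z(s)=z(0)-A\int_0^sv. \tag{7}
$$

During step $t$ we have $|z(s)-z^t|\le\kappa G\bar\gamma$. Therefore, with $\epsilon=2\kappa G^2\bar\gamma$,

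$$
\langle v(s),\zeta-z(s)\rangle\le\varphi(\zeta)-\varphi(z(s))+\epsilon\qquad\text{for all }s\text{ and }\zeta. \tag{8}
$$

From here to the end of Section IV-A we use only (6)–(8), with $v$ bounded and measurable.

### B. Obtuse Chains

The dimension enters the analysis only through the next lemma. Set $\sigma=\sqrt{1-\kappa^{-2}}<1$. Let $l$ be the least integer with $(2/(1+\sigma))^l>8d^2$, and let $n=2^l$. For fixed $\kappa$, $n$ is bounded by a polynomial in $d$.

**Lemma III.2.** There are no nonzero vectors $u_1,\dots,u_n\in\mathbb R^d$ such that

$$
\langle u_k,Au_j\rangle\le n^{-2}|u_k||u_j|\qquad\text{for all }j<k .
$$

*Proof.* We first show that, for $\beta\ge0$,

$$
\langle u',Au\rangle\le\beta\quad\Longrightarrow\quad\langle u',u\rangle\le\sigma|u||u'|+\beta. \tag{9}
$$

For $u\neq0$, write $u=\lambda Au+u^\perp$ with $u^\perp\perp Au$. By (6), $\lambda=|u|^2/|Au|^2\in(0,1]$ and $|u^\perp|^2=(1-\lambda)|u|^2\le\sigma^2|u|^2$. This gives (9).

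Suppose such vectors exist, and normalize them. Let $s_i$ be the maximum of $|\sum_{k\in K}u_k|^2$ over all subsets $K$ of a block of $2^i$ consecutive indices. Split a block of length $2^{i+1}\le n$ into halves, and apply (9) to the two partial sums with $\beta=4^in^{-2}\le1/4$. We get

$$
s_{i+1}\le(2+2\sigma)s_i+\tfrac12 .
$$

Since $s_0=1$, induction gives $s_i+1\le2(2+2\sigma)^i$. Hence $s_l\le2n^2((1+\sigma)/2)^l<n^2/(4d^2)$.

On the other hand, in some coordinate the squared entries of the $u_k$ sum to at least $n/d$, and so do their absolute values. Summing the vectors of one sign in that coordinate gives $s_l\ge n^2/(4d^2)$, a contradiction. ∎

### C. The Area Inequality

For an interval $W=[a,b]$ of length $|W|>0$, define

$$
V(W)=\int_Wv(s)\,ds,\qquad \mathcal A(W)=\int_W\langle v(s),z(s)-z(b)\rangle\,ds .
$$

We call $\mathcal A(W)$ the *area* of $W$. Note that $z(a)-z(b)=AV(W)$. If $W$ is split into a left part $W_1$ and a right part $W_2$, then

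$$
\mathcal A(W)=\mathcal A(W_1)+\mathcal A(W_2)+\langle V(W_1),AV(W_2)\rangle. \tag{10}
$$

We say that the curve has *defect $h>0$* on a compact interval $I$ if

$$
\langle v(s),z(u)-z(s)\rangle\le h\qquad\text{for all }s,u\in I .
$$

In words, $v(s)$ is an approximate outer normal at $z(s)$ to the convex hull of the curve. Set $P(W)=h|W|+\mathcal A(W)$. Integrating over $s\in W=[a,b]\subseteq I$ gives $\langle V(W),z(u)-z(b)\rangle\le P(W)$ for all $u\in I$. Consequently, if $W,W'\subseteq I$ have the same right endpoint,

$$
\langle V(W),AV(W')\rangle\le P(W),\qquad\text{and in particular}\qquad|V(W)|^2\le P(W). \tag{11}
$$

By (11) and Lemma III.2, the following configuration cannot occur.

> **(F)** Intervals $W_1,\dots,W_n\subseteq I$ with a common right endpoint, all $V(W_k)\ne0$, and $P(W_k)\le n^{-2}|V(W_k)||V(W_j)|$ for all $j<k$.

Define the constants

$$
C_1=51\kappa^2n^4,\qquad \delta=(4C_1n^2)^{-2},\qquad C_2=C_1(4/\delta)^n .
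$$

The following inequality is the core of the paper.

**Proposition III.3.** If the curve has defect $h$ on $I$, then $P(W)\le C_2h|W|$ for every interval $W\subseteq I$.

Dividing $z$ and $v$ by $\sqrt h$, we may assume $h=1$. Let

$$
r(I)=\sup_{W\subseteq I}\frac{|V(W)|^2}{|W|},\qquad m(I)=\sup_{W\subseteq I}\frac{P(W)}{|W|}.
$$

Both are finite because $v$ is bounded. By (11), $r(I)\le m(I)$, and letting $|W|\to0$ shows $m(I)\ge1$. We use (F) twice: first to bound $m$ by $r$, and then to bound $r$.

**Lemma III.4.** If the curve has defect $1$ on $I$, then $m(I)\le C_1\max\{1,r(I)\}$.

*Proof.* Write $m=m(I)$ and $r=r(I)$, and fix $W=[a,b]\subseteq I$. Redefine $v$ to be zero outside $W$, so that $z$ is constant on each side of $W$. The new curve has defect $1$ on every interval. For every interval $U\subset\mathbb R$ it satisfies $|V(U)|^2\le r|U|$ and $P(U)\le m|U|$.

For $k\ge0$ let $\ell_k=2^{-k}|W|$ and $U_k(s)=[s-\ell_k,s]$, and define

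$$
\alpha_k=\frac1{\ell_k}\int_{\mathbb R}\mathcal A(U_k(s))\,ds,\qquad \xi_k(s)=\frac{|V(U_k(s))|^2}{\ell_k}\le r .
$$

Both $\mathcal A(U_k(s))$ and $\xi_k(s)$ vanish for $s\notin[a,b+|W|]$. Since $\mathcal A(U_k(s))=O(\ell_k^2)$, we have $\alpha_k\to0$. By (10),

$$
\alpha_0=\frac1{|W|}\int_a^b\big(\mathcal A([a,u])+\mathcal A([u,b])\big)\,du\ \ge\ \mathcal A(W)-\frac{\kappa r|W|}2 .
$$

By (10) and the Cauchy–Schwarz inequality, for $k\ge1$,

$$
\alpha_{k-1}-\alpha_k=\frac1{2\ell_k}\int_{\mathbb R}\langle V(U_k(s-\ell_k)),AV(U_k(s))\rangle\,ds\ \le\ \frac\kappa2\int_{\mathbb R}\xi_k(s)\,ds .
$$

Summing over $k$,

$$
\mathcal A(W)\le\kappa|W|\Big(\frac r2+\sup_s\sum_{k\ge1}\xi_k(s)\Big). \tag{12}
$$

Fix $s$ and $0<\lambda\le r$, and let $q=\lceil2\log_2(n^2m/\lambda)\rceil$. If $\xi_j(s),\xi_k(s)\ge\lambda$ and $k-j\ge q$, then

$$
n^{-2}|V(U_k(s))||V(U_j(s))|\ \ge\ n^{-2}\lambda\,2^{q/2}\ell_k\ \ge\ m\ell_k\ \ge\ P(U_k(s)).
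$$

Since (F) cannot occur, each residue class modulo $q$ contains fewer than $n$ indices $k$ with $\xi_k(s)\ge\lambda$. Using $1+2\log_2x\le3\sqrt x$ for $x\ge1$, the total number of such indices is at most $3n^2\sqrt{m/\lambda}$. Integrating over $\lambda\in(0,r]$ gives $\sum_k\xi_k(s)\le6n^2\sqrt{mr}$.

We insert this into (12), use $r\le\sqrt{mr}$, and take the supremum over $W$:

$$
m\le1+7\kappa n^2\sqrt{mr}\le1+\frac m2+\frac{49}2\kappa^2n^4r .
$$

Thus $m\le2+49\kappa^2n^4r\le C_1\max\{1,r\}$. ∎

*Proof of Proposition III.3.* By Lemma III.4 it suffices to show $r(I)\le(4/\delta)^n$. Suppose not.

Set $I_1=I$. Given $I_k$, choose $W_k=[a_k,b_k]\subseteq I_k$ attaining $r_k=r(I_k)$. A maximizer exists when $r_k>0$, because $|V(W)|^2/|W|$ is continuous and tends to zero with $|W|$. Let $I_{k+1}$ be the final part of $W_k$ of length $\delta|W_k|$, and put $\beta_k=|V(W_k)|=\sqrt{r_k|W_k|}$.

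By maximality, the rest of $W_k$ has $|V|\le\sqrt{1-\delta}\,\beta_k$. Hence $|V(I_{k+1})|\ge\delta\beta_k/2$, and so $r_{k+1}\ge\delta r_k/4$. It follows that $r_k\ge1$ for $k\le n$.

Also by maximality,

$$
|V(U)|\le\sqrt\delta\,\beta_k\qquad\text{for every interval }U\subseteq I_{k+1}. \tag{13}
$$

In particular $\beta_k\le\sqrt\delta\,\beta_j$ for $j<k$.

Now let $W_k'=[a_k,b_n]$ for $k\le n$. For $k<n$ we have $[b_n,b_k]\subseteq I_{k+1}$, so (13) gives $|V(W_k')|\ge\beta_k/2$. This also holds for $k=n$. Lemma III.4 on $I_k$ gives $P(W_k')\le C_1r_k|W_k|=C_1\beta_k^2$. Therefore, for $j<k$,

$$
P(W_k')\le C_1\sqrt\delta\,\beta_k\beta_j\le4C_1\sqrt\delta\,|V(W_k')||V(W_j')|=n^{-2}|V(W_k')||V(W_j')| .
$$

This is configuration (F), a contradiction. ∎

## IV. Algorithm Analysis: Convergence Proof

### A. Preparatory Results

Let $\Delta(s)=\varphi(z(s))-\min\varphi$, a continuous function on $[0,\tau]$. By (8), if $\Delta$ varies by at most $h$ on an interval, then the curve has defect $h+\epsilon$ there. Set $H=(3C_2)^n\epsilon$.

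We first show that the cost can never rise by more than $H$, however long the algorithm runs.

**Lemma IV.1.** For all $a'\le b'$ in $[0,\tau]$, $\ \Delta(b')\le\Delta(a')+H$.

*Proof.* Suppose otherwise, and let $b$ maximize $\Delta$ on $[a',b']$. For $k=0,\dots,n$ put $h_k=(3C_2)^{n-k}\epsilon$. Let $a_k$ be the last time in $[a',b]$ at which $\Delta=\Delta(b)-h_k$, and let $W_k=[a_k,b]$.

On $W_k$ the function $\Delta$ stays in $[\Delta(b)-h_k,\Delta(b)]$, so the curve has defect $2h_k$. Proposition III.3 gives

$$
2h_k|W_k|+\mathcal A(W_k)\le2C_2h_k|W_k| .
$$

For $j<k$ and $s\in W_k$, (8) gives $\langle v(s),z(a_j)-z(s)\rangle\le2h_k-h_j$. Integrating over $W_k$,

$$
\langle V(W_k),AV(W_j)\rangle=\langle V(W_k),z(a_j)-z(b)\rangle\le(2h_k-h_j)|W_k|+\mathcal A(W_k)\le(2C_2h_k-h_j)|W_k|<0 .
$$

Taking $j=0$ shows that $V(W_1),\dots,V(W_n)$ are nonzero. These vectors contradict Lemma III.2. ∎

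Next we show that the cost must decrease until it is of order $H$.

**Proposition IV.2.** Suppose that every point $\zeta$ with $\varphi(\zeta)\le\varphi(z(0))$ is within distance $R$ of a minimizer of $\varphi$. Then

$$
\Delta(\tau)\le13\,C_2\Big(H+\frac{R^2}\tau\Big).
$$

*Proof.* Let $\eta=1/(12C_2)$. Consider an interval $W=[a,b]$ such that

$$
\Delta(a)=E,\qquad H/\eta\le E\le\Delta(0),\qquad \Delta\ge(1-\eta)E\ \text{ on }W .
$$

We claim that $|W|\le R^2/E$.

By Lemma IV.1, $\Delta\le E+H$ on $W$. So the curve has defect $\eta E+H+\epsilon\le3\eta E$ there. Proposition III.3 and (11) show that $\mathcal A(W)$ and $|V(W)|^2$ are both at most $E|W|/4$.

Let $z^\star$ be a minimizer with $|z(a)-z^\star|\le R$. Integrating (8) with $\zeta=z^\star$ gives

$$
(1-2\eta)E|W|\le\int_W\langle v,z-z^\star\rangle
=\mathcal A(W)-|V(W)|^2+\langle V(W),z(a)-z^\star\rangle
\le\frac{E|W|}4+\frac R2\sqrt{E|W|}.
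$$

Since $1-2\eta\ge3/4$, the claim follows.

Now set $E_k=(1-\eta)^k\Delta(0)$, and let $a_k$ be the first time at which $\Delta=E_k$. If all these levels are reached in $[0,\tau]$, then Lemma IV.1 gives $\Delta(\tau)\le H$. Otherwise let $E_k$ be the last level reached.

If $E_k\ge H/\eta$, the claim applies to $[a_j,a_{j+1}]$ for $j<k$ and to $[a_k,\tau]$. Hence

$$
\tau\le\sum_{j\le k}\frac{R^2}{E_j}\le\frac{R^2}{\eta E_k}.
$$

In either case $E_k\le\max\{H,R^2/\tau\}/\eta$. Lemma IV.1 gives $\Delta(\tau)\le E_k+H$, which completes the proof. ∎

### B. Proof of Theorem II.3 and Corollary II.4

Apply Lemma IV.1 and Proposition IV.2 to the curve of Section III-A. There $\epsilon=2\kappa NM^2\|\bar L\|\bar\gamma$, and we can take $R^2=D(\Delta^{t_0})^2/\lambda_2(\bar L)$, where $\lambda_2$ is the smallest positive eigenvalue. This gives (4).

For fixed $L$, the resulting constant satisfies $\log C=O(n^2\log n)$. Since $n$ is polynomially bounded in $d=S(N-1)$, the theorem is proved.

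In all three parts of the corollary the step-sizes are bounded. The first inequality in (4), with $t_0=0$, shows that $\Delta^t$ is bounded. Hence $D(\Delta^{t_0})$ is bounded uniformly in $t_0$. We now use the second inequality.

- For part 1, let $T\to\infty$ and then $t_0\to\infty$. This gives $\Delta^t\to0$, and we conclude by (5) and continuity.
- For part 2, take $t_0=\lfloor T/2\rfloor$. This gives $\Delta^T=O(1/\sqrt T)$, and we conclude by (5).
- For part 3, take $t_0=0$ and let $T\to\infty$. ∎

**Remark IV.3.** The proof of Proposition IV.2 does not use separability. After the same change of variables, it covers the subgradient method for any Lipschitz convex function with bounded sublevel sets, preconditioned by any matrix with positive definite symmetric part. Letting $\epsilon\to0$, it also gives the rate $O(1/\tau)$ for the continuous-time inclusion $\dot y\in-L\,\partial p(y)$, which is of the type studied in [6]. □

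### C. Discussion on the Necessity of a Dimension Argument

Write $A=\mathrm{Id}+J$ with $J$ skew-symmetric. For a minimizer $z^\star$, the usual computation gives

$$
|z^{t+1}-z^\star|^2\le|z^t-z^\star|^2-2\gamma^t\Delta^t+(\gamma^t\kappa G)^2-2\gamma^t\langle Jv^t,z^t-z^\star\rangle .
$$

If $L=L^\top$, then $J=0$ and $\kappa=1$. A constant step-size then yields

$$
\liminf_t\Delta^t\le\tfrac12N\|L\|M^2\gamma
$$

for every $S$. If $L\ne L^\top$, the last term measures rotation around $z^\star$ and has no sign. Theorem II.5 shows that no choice of Lyapunov function can restore a bound independent of $S$.

## V. An Exponential Error Floor

We first build a periodic orbit for a single rotated subgradient iteration. We then realize it on the given network. Throughout, $\imath$ is the imaginary unit and $\mathbb C^\nu$ carries the real inner product $\langle u,u'\rangle=\operatorname{Re}u^*u'$.

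### A. A Periodic Orbit with Many Time Scales

**Lemma V.1.** Let $\theta\in(0,\pi/2)$. There are $c_1,B>0$ such that, for all large $\nu$, there exist sequences $z^t,v^t\in\mathbb C^\nu$ with a common period $K$ satisfying

$$
z^{t+1}=z^t-e^{\imath\theta}v^t,\qquad|v^t|\le B,\qquad\langle v^t,z^t\rangle\ge\exp(c_1\nu),
$$

and $\langle v^t,z^t-z^u\rangle>0$ whenever $u\not\equiv t\pmod K$.

*Proof.* **Step 1: a trigonometric inequality.** Let $\chi(x)=\sin\theta-\sin(\theta-x)$ and $\alpha=(\sin\theta)/24$. For $0<|x|\le\pi$, let $k_0$ be the least integer greater than $1/|x|$, so that $k_0\le(1+\pi)/|x|$. We have

$$
\sum_{k<k_0}k^{-1-\alpha}|\chi(kx)|\le|x|\sum_{k\le1/|x|}k^{-\alpha}\le2|x|^\alpha,
\qquad
\sin\theta\sum_{k\ge k_0}k^{-1-\alpha}\ge\frac{\sin\theta}{\alpha k_0^{\alpha}}\ge8|x|^\alpha .
$$

Summation by parts gives

$$
\Big|\sum_{k\ge k_0}k^{-1-\alpha}\sin(\theta-kx)\Big|\le\frac{k_0^{-1-\alpha}}{|\sin(x/2)|}\le\pi|x|^\alpha .
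$$

Therefore $\sum_{k\ge1}k^{-1-\alpha}\chi(kx)\ge2|x|^\alpha$.

Let $\hat k$ be obtained from $k$ by zeroing all but its $q$ leading binary digits. Then $0\le k-\hat k\le\varepsilon k$ with $\varepsilon=2^{1-q}$. For $\varepsilon\le1/\pi$, replacing $\chi(kx)$ by $\chi(\hat kx)$ changes the series by at most

$$
\sum_{k\ge1}k^{-1-\alpha}\min\{2,\varepsilon k|x|\}\le\frac6\alpha(\varepsilon|x|)^\alpha ,
$$

as is seen by splitting the sum at $k=1/(\varepsilon|x|)$. We fix $q$, depending only on $\theta$, so that this is at most $|x|^\alpha$.

The terms with $k>K$ contribute at most $2K^{-\alpha}/\alpha$ in absolute value. Setting $x=2\pi u/K$, we obtain

$$
\Psi(u):=K^\alpha\sum_{k=1}^Kk^{-1-\alpha}\chi(2\pi\hat ku/K)\ \ge\ |u|^\alpha-\frac2\alpha\qquad\text{for }|u|\le K/2. \tag{14}
$$

**Step 2: a closed curve.** For $k\le K$, the integer $\hat k$ takes at most $2^q(1+\log_2K)$ values. To each such value $j$ we assign one complex coordinate

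$$
z_j(s)=\sqrt{b_j/\omega_j}\;e^{-\imath\omega_js},\qquad \omega_j=\frac{2\pi j}K,\qquad b_j=K^\alpha\sum_{k\le K:\ \hat k=j}k^{-1-\alpha}.
$$

Let $v=-e^{-\imath\theta}\dot z$. Then $\langle v(s),z(s+u)\rangle=\sum_jb_j\sin(\theta-\omega_ju)$, and hence

$$
\langle v(s),z(s)-z(s+u)\rangle=\Psi(u),\qquad
\langle v(s),z(s)\rangle\ge K^\alpha\sin\theta,\qquad
|v(s)|^2=\sum_jb_j\omega_j\le4\pi .
$$

Put $z^t=z(t)$ and $v^t=\int_t^{t+1}v$, so that the required recursion holds. For $s\in[t,t+1]$ we have $|\langle v(s),z(t)-z(s)\rangle|\le4\pi$. Let $\ell\ge1$ be the distance from $u-t$ to $K\mathbb Z$. Then (14) gives

$$
\langle v^t,z^t-z^u\rangle\ge(\ell-1)^\alpha-c_0,\qquad
\langle v^t,z^t\rangle\ge K^\alpha\sin\theta-4\pi, \tag{15}
$$

where $c_0=2/\alpha+4\pi$.

**Step 3: short lags.** Fix an integer $n_0$ with $(n_0-1)^\alpha>c_0$, and take $K$ to be a multiple of $n_0$. Append $n_0$ coordinates, on which

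$$
\tilde v^t=\beta\big(\mathbf e_{t\bmod n_0}-\mathbf 1/n_0\big),\qquad \tilde z^0=0,\qquad\tilde z^{t+1}=\tilde z^t-e^{\imath\theta}\tilde v^t .
$$

Here $\mathbf e_0,\dots,\mathbf e_{n_0-1}$ are the coordinate vectors. These sequences have period $n_0$, and

$$
\langle\tilde v^t,\tilde z^t-\tilde z^{t+j}\rangle=\beta^2\cos\theta\,(1-j/n_0)\qquad\text{for }1\le j\le n_0 .
$$

Choose $\beta$ with $\beta^2\cos\theta>n_0c_0$. The new coordinates then contribute a nonnegative amount to $\langle v^t,z^t-z^u\rangle$, and more than $c_0$ when $1\le\ell<n_0$. Together with (15), this gives strict positivity for all $\ell\ge1$. They change $|v^t|$ and $\langle v^t,z^t\rangle$ by amounts bounded in terms of $\theta$ alone.

We have used at most $2^q(1+\log_2K)+n_0$ coordinates. Take the largest multiple $K$ of $n_0$ for which this is at most $\nu$, and pad with zeros. Then $K$ is exponential in $\nu$, and (15) gives the lower bound on $\langle v^t,z^t\rangle$. ∎

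### B. Proof of Theorem II.5

The cost in (1) is separable, so the inequalities of Lemma V.1 must hold for each agent individually. The next lemma makes all agents see the same rotation.

**Lemma V.2.** If $L\ne L^\top$, there are $\theta\in(0,\pi/2)$ and $F\in\mathbb C^{N\times N}$ such that $(LFF^*)_{ii}=e^{\imath\theta}$ for all $i$.

*Proof.* For small $\varepsilon>0$, the Hermitian matrix $Y=\mathrm{Id}+\imath\varepsilon(L^\top-L)$ is positive definite, and

$$
\operatorname{tr}(LY)=\operatorname{tr}L+\tfrac{\imath\varepsilon}2\|L-L^\top\|_F^2 .
$$

Rescale $Y$ so that $\operatorname{tr}(LY)=Ne^{\imath\theta}$ with $\theta\in(0,\pi/2)$. The vector with entries $e^{\imath\theta}-(LY)_{ii}$ sums to zero, so it equals $L\psi$ for some $\psi\in\mathbb C^N$.

For large $\beta$, the matrix $Z=Y+\psi\mathbf 1^\top+\mathbf 1\psi^*+\beta\mathbf 1\mathbf 1^\top$ is positive definite. Since $LZ=LY+L\psi\mathbf 1^\top$, the diagonal entries of $LZ$ all equal $e^{\imath\theta}$. Take $F=Z^{1/2}$. ∎

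Let $\nu=\lfloor(S-1)/(2N)\rfloor$, and take the sequences of Lemma V.1 for the angle of Lemma V.2. Identify $\mathbb C^N\otimes\mathbb C^\nu$, by a real linear isometry, with a subspace of $\mathbb R^S$ orthogonal to $\mathbf 1$. Denoting rows by a subscript, define

$$
\mu_i^t=\frac M{2S}\mathbf 1+\lambda\,F_i\otimes v^t,\qquad
y_i^t=-\gamma\lambda e^{-\imath\theta}(LF)_i\otimes z^t,\qquad
\lambda=\frac{M}{2SB\max_i|F_i|}.
$$

Then $\mu_i^t\succeq0$ and $\|\mu_i^t\|_1=M/2$. Moreover $y^t\in\mathcal Y$ and $y^{t+1}=y^t+\gamma L\mu^t$. By Lemma V.2,

$$
\langle\mu_i^t,y_i^u\rangle=-\gamma\lambda^2\langle v^t,z^u\rangle\qquad\text{for every agent }i. \tag{16}
$$

For small $\gamma$, all the $y_i^t$ lie in the interior of $X_i=[-1,1]^S$. Set $E=\gamma\lambda^2\exp(c_1\nu)$, $g_i(x_i)=x_i$, and

$$
f_i(x_i)=\max\Big\{0,\ \max_{0\le t<K}\big(E-\langle\mu_i^t,x_i-y_i^t\rangle\big)\Big\}.
$$

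By (16) and Lemma V.1, $f_i(0)=0$. So $f^\star=0$ and $\mu^\star=0$ is dual optimal. Slater's condition holds at $x_i=-\mathbf 1/2$, and Assumption II.1 is satisfied.

Again by (16) and Lemma V.1, at the point $y_i^t$ the affine piece with index $t\bmod K$ has value $E$, and all other pieces are smaller. Thus $f_i$ is differentiable there, with gradient $-\mu_i^t$.

It remains to check the local problems. The function $f_i$ is nonincreasing in each coordinate. So for $y_i\in X_i$, every feasible pair in (2) satisfies

$$
f_i(x_i)+M\rho_i\ \ge\ f_i(y_i+\rho_i\mathbf 1)+M\rho_i\ \ge\ f_i(y_i)+\tfrac M2\rho_i .
$$

The pair $(y_i,0)$ attains the value $f_i(y_i)$. Hence $p_i=f_i$ on $X_i$, and every solution has $\rho_i=0$. By Lemma III.1, the only multiplier at $y_i^t$ is $\mu_i^t$.

Therefore RSDD, started at $y^0$, follows the periodic orbit forever, and its cost error is $NE$ at every iteration. Since $\lambda$ is a constant multiple of $M/S$ and $\nu$ is linear in $S$, we have $NE\ge\exp(cS)M^2\gamma$ for some $c>0$ and all large $S$. ∎

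## VI. Conclusions

We have analyzed RSDD on balanced digraphs, where it is no longer a subgradient method. For any fixed number of coupling constraints, the last iterate still converges at the rate $O(1/\sqrt t)$, because a finite-dimensional space supports rotation at only boundedly many separated time scales. Each of these scales can multiply the error, however, and any asymmetry of the Laplacian makes the worst-case error floor at least exponential in the number of constraints.

We have not determined the exact growth of the best constant in (4). Its logarithm is at least linear and at most polynomial in $S$.

## References

[1] I. Notarnicola and G. Notarstefano, "Constraint coupled distributed optimization: a relaxation and duality approach," arXiv:1711.09221, 2017.

[2] A. Camisa, F. Farina, I. Notarnicola and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," *Automatica*, 2021.

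[3] A. Simonetto and H. Jamali-Rad, "Primal recovery from consensus-based dual decomposition for distributed convex optimization," *J. Optim. Theory Appl.*, 2016.

[4] A. Falsone, K. Margellos, S. Garatti and M. Prandini, "Dual decomposition for multi-agent distributed optimization with coupling constraints," *Automatica*, 2017.

[5] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, 2006.

[6] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Trans. Control Netw. Syst.*, 2015.

[7] M. Benaïm, J. Hofbauer and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, 2005.

[8] F. Futami, T. Iwata, N. Ueda and I. Yamane, "Skew-symmetrically perturbed gradient flow for convex optimization," *Proc. ACML*, 2021.

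[9] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[10] N. Harvey, C. Liaw, Y. Plan and S. Randhawa, "Tight analyses for non-smooth stochastic gradient descent," *Proc. COLT*, 2019.

[11] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," *SIAM J. Optim.*, 2025.

[12] T. Koren and S. Segal, "Open problem: tight convergence of SGD in constant dimension," *Proc. COLT*, 2020.

[13] G. Beretta, T. Cesari, R. Colomboni and A. Paudice, "A minimax analysis of the last iterate of the subgradient method in finite dimension," arXiv:2607.15980, 2026.

[14] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *J. Geom. Anal.*, 2015.

[15] V. I. Gurarii and N. I. Gurarii, "Bases in uniformly convex and uniformly smooth Banach spaces," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1971.

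[16] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Math.*, 1936.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," *Proc. ICML*, 2013.

[18] B. Goujaud, A. Taylor and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.
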